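\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\em Proof:}\ \ }{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf On the Limits of the Frozen Dynamics Method for\\
Slowly Time-Varying Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how slowly a nonlinear system $\dot x=f(x,t,t/\alpha)$ must vary in order to inherit stability from its frozen dynamics. Suppose that the frozen dynamics have overshoot $K>1$ and average exponential decay rate $\lambda$, that they differ from pure damping by an $L$-Lipschitz term, and that their parameter derivative is bounded by a multiple of $|x|$. We prove that the worst-case loss of decay rate is $(1+o(1))L\ln K/(2\ln\alpha)$ as $\alpha\to\infty$. For fixed $K$ and large $L/\lambda$, the normalized time scale separation needed to guarantee stability is $K^{L/(2\lambda)}$, up to a factor polynomial in $L/\lambda$. The lower bound comes from a $C^1$ system in $\R^3$. The upper bound comes from inserting a new Lyapunov function into the criterion of Mazenc and Malisoff, which is therefore worst-case optimal on this class up to that factor. Without a global Lipschitz bound, no separation suffices in general. We show this by a planar quadratic example, and by a cubic example that has finite escape times for every $\alpha>0$.
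\end{abstract}

\section{Introduction}

We ask how large the constant $\alpha>0$ must be for the nonlinear system
\begin{equation}\label{stv}
\dot x=f(x,t,t/\alpha)
\end{equation}
to be uniformly globally asymptotically stable (UGAS), given exponential estimates for the frozen dynamics
\begin{equation}\label{frozen}
\dot x=f(x,t,\tau).
\end{equation}
Precise hypotheses are in Section \ref{defs}. The question arises whenever a controller is designed for fixed operating conditions and then used while those conditions drift.

Sufficient conditions can be found in \cite{K02,MM07,PA02,S94}. In particular, Mazenc and Malisoff \cite{MM07} start from Lyapunov functions $V(x,t,\tau)$ for (\ref{frozen}) whose decay rates are positive on average and which satisfy $|V_\tau|\le c_aV$. They obtain UGAS above a threshold for $\alpha$ that is proportional to $c_a$. This does not tell us how small $c_a$ can be made, whether another method could do much better, or whether the condition on $V_\tau$ is needed.

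For linear systems whose frozen dynamics have overshoot $K$ and decay rate $\lambda$, the classical method of freezing \cite{BVGN,V83} gives a threshold of order $K/\lambda^2$. For nonlinear systems with Lipschitz constant $L$, the best general approach that we know is the converse Lyapunov construction in \cite[Section 9.6]{K02}. It follows the frozen flow for a time exceeding $(\ln K)/\lambda$ and applies Gronwall's inequality, which introduces a factor of order at least $K^{L/\lambda}$. We know of no earlier lower bound showing that an exponential factor is necessary for slow variation.

We show (i) that the true exponential factor is $K^{L/(2\lambda)}$, (ii) that the criterion of \cite{MM07} reaches it when $V$ is suitably chosen, and (iii) that the condition $|V_\tau|\le c_aV$ can be neither dropped nor replaced by its local version, even for planar quadratic systems whose frozen dynamics are uniformly globally exponentially stable.

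Two earlier works on the fragility of exponential stability are close to ours. Teel and Hespanha \cite{TH04} destabilize globally exponentially stable systems by small additive inputs. Here there is no input, and every value of the parameter must give a stable system. Zhao, Zhao and Gan \cite{ZZG26} prove that polynomial Lyapunov functions for time-invariant polynomial systems can require degree $\exp(\Theta(L/\lambda))$. They also introduce a planar quadratic field whose overshoot is bounded because its radius is tied to an angle that cannot cross multiples of $\pi$. All of our examples use this device for their frozen estimates, and our planar example is a modulated and rotated version of their field. Our contribution is to show that slow drift releases the angle, and to find the largest growth rate that slow drift can cause.

Section \ref{defs} collects our assumptions and two lemmas. The main result is stated in Section \ref{mains} and proved in Section \ref{mainp}. Section \ref{poly} records what survives when the Jacobian grows polynomially, and the examples of Section \ref{ex} show that this is optimal in degrees two and three. Section \ref{concl} lists some remaining questions.

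\section{Definitions, Assumptions, and Lemmas}\label{defs}

We write $|\cdot|$ for the Euclidean norm and for its operator norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings \cite{K02}. Throughout, $f:\R^n\times\R\times\R\to\R^n$ is $C^1$ and $f(0,t,\tau)\equiv0$. The solution of (\ref{frozen}) that passes through $x$ at time $t$ is $s\mapsto\phi_\tau(s;t,x)$. We set $Jx=(-x_2,x_1)$ on $\R^2$ and $Jx=(-x_2,x_1,0)$ on $\R^3$. Given $K>1$, we put
\[
\kappa:=(\ln K)/\pi .
\]

\begin{definition}
The system (\ref{stv}) is {\em UGAS} if, for some $\beta\in\mathcal{KL}$, all of its solutions exist and satisfy $|x(t)|\le\beta(|x(t_0)|,t-t_0)$ for $t\ge t_0\ge0$. Its {\em growth rate} $\Lambda(\alpha)$ is the infimum of those $\gamma\in\R$ for which there is a constant $C$ such that all solutions satisfy $|x(t)|\le Ce^{\gamma(t-t_0)}|x(t_0)|$ for $t\ge t_0\ge0$.
\end{definition}

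The hypotheses of \cite[Section 3]{MM07} take the following form for (\ref{stv}).

\begin{assumption}\label{asA}
There are a $C^1$ function $V$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, a bounded continuous function $q$, and constants $c_a,c_b,T>0$ for which the following hold everywhere:
\begin{itemize}
\item[$A_1$] $\alpha_1(|x|)\le V(x,t,\tau)\le\alpha_2(|x|)$,
\item[$A_2$] $V_t+V_xf\le-q(\tau)V$,
\item[$A_3$] $|V_\tau|\le c_aV$,
\item[$A_4$] $\int_{\tau-T}^\tau q(s)\,ds\ge c_b$.
\end{itemize}
\end{assumption}

In \cite{MM07}, the slow time enters through a bounded function $p(t/\alpha)$ with $|p'|\le\bar p$. Absorbing $p$ into $f$, $V$ and $q$ gives Assumption \ref{asA}, with $c_a\bar p$ in place of $c_a$. Our examples depend on $\tau$ only through a sine and a cosine, so they also have the form used there. The first assertion below is the stability conclusion of \cite{MM07}.

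\begin{lemma}\label{mm}
Under Assumption \ref{asA}, the system (\ref{stv}) is UGAS for $\alpha>2Tc_a/c_b$. If $A_1$--$A_4$ hold with $\alpha_1(s)$ and $\alpha_2(s)$ proportional to $s^2$, and with $c_b$ of either sign, then
\begin{equation}\label{rate}
\Lambda(\alpha)\le\frac{c_a}{2\alpha}-\frac{c_b}{2T}\qquad\text{for all }\alpha>0.
\end{equation}
\end{lemma}

\begin{proof}
Along (\ref{stv}), the function $\hat V(t)=V(x(t),t,t/\alpha)$ satisfies $\dot{\hat V}\le[c_a/\alpha-q(t/\alpha)]\hat V$. By $A_4$ and the boundedness of $q$, there is a constant $C_\alpha$ such that $\hat V(t)\le C_\alpha e^{(c_a/\alpha-c_b/T)(t-t_0)}\hat V(t_0)$. Both assertions now follow from $A_1$.
\end{proof}

Our main result concerns the following class, whose definition involves no Lyapunov function.

\begin{assumption}\label{asB}
Constants $K>1$ and $L,M,\lambda>0$ are given, and
\[
f(x,t,\tau)=-\nu(\tau)x+g(x,t,\tau),
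\]
where $\nu$ is a bounded $C^1$ function and the following hold everywhere:
\begin{itemize}
\item[$B_1$] $|\phi_\tau(s;t,x)|\le Ke^{-\nu(\tau)(s-t)}|x|$ when $s\ge t$,
\item[$B_2$] $|g_x|\le L$,
\item[$B_3$] $|g_\tau|\le M|x|$ and $|\nu'|\le M$,
\item[$B_4$] $\int_{\tau-T}^\tau\nu(s)\,ds\ge\lambda T$, for some fixed $T>0$.
\end{itemize}
\end{assumption}

As in \cite{MM07,PA02,S94}, some of the frozen systems may be unstable. When $\nu\equiv\lambda$ and $f$ does not depend on $t$, these are global versions of the hypotheses in \cite[Section 9.6]{K02}, and the Lipschitz constants of $f$ and $g$ differ by at most $\lambda$.

All of our lower bounds rest on one scalar equation.

\begin{lemma}\label{phase}
Let $a\ge0$ and $b\ge\eps>0$ be continuous on $[t_-,t_+]$, and let $\psi:[t_-,t_+]\to[0,\pi)$ solve $\dot\psi=a(t)\sin\psi+b(t)$. Then $m=\tan(\psi/2)$ satisfies
\[
m(t)\ge\frac\eps2(t-t_-),\qquad
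m(t')\ge m(t)\exp\int_t^{t'}a,\qquad
\eps(t_+-t')\,m(t')\le2
\]
whenever $t_-\le t\le t'\le t_+$.
\end{lemma}

\begin{proof}
We have $\dot m=am+b(1+m^2)/2$. Hence $\dot m\ge\eps/2$ and $\dot m\ge am$. Also, where $m>0$, the positive function $1/m$ has derivative at most $-\eps/2$. Integrate these three inequalities.
\end{proof}

For $a$ of either sign, a solution of $\dot\psi=a\sin\psi+b$ cannot cross a multiple of $\pi$ if $b\equiv0$, and can cross one only upward if $b>0$. We use this without further comment.

\section{Statement of Main Result and Remarks}\label{mains}

We measure the separation of the time scales by the dimensionless number
\[
N:=\alpha L^2/M .
\]

\begin{theorem}\label{th1}
For each $K>1$ there are constants $C,N_0>0$ such that the following hold for all $L,M,\lambda>0$.
\begin{itemize}
\item[(a)] Every system satisfying Assumption \ref{asB}, in any dimension, has
\begin{equation}\label{upper}
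\Lambda(\alpha)\le-\lambda+\frac{L\ln K}{2\ln N-5\ln\ln N-C}\qquad\text{for all }N\ge N_0 .
\end{equation}
\item[(b)] There is a single $f$ on $\R^3$, independent of $t$ and periodic in $\tau$, that satisfies Assumption \ref{asB} with $\nu\equiv\lambda$ and has
\begin{equation}\label{lower}
\Lambda(\alpha)\ge-\lambda+\frac{L\ln K}{2\ln N+C}\qquad\text{for all }N\ge N_0 .
\end{equation}
For this $f$, the system (\ref{stv}) has an unbounded solution whenever $N\ge N_0$ and the right side of (\ref{lower}) is positive.
\end{itemize}
\end{theorem}

Let $\alpha^*=\alpha^*(K,L,M,\lambda)$ be the infimum of those $\alpha_0>0$ such that every system satisfying Assumption \ref{asB} is UGAS for all $\alpha>\alpha_0$.

\begin{corollary}\label{cor}
For each $K>1$ there is a constant $C$ such that, whenever $L/\lambda\ge C$,
\begin{equation}\label{threshold}
\frac1C\,\frac M{L^2}\,K^{L/(2\lambda)}\ \le\ \alpha^*\ \le\
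C\Big(\frac L\lambda\Big)^{5/2}\frac M{L^2}\,K^{L/(2\lambda)} .
\end{equation}
Moreover, every system satisfying Assumption \ref{asB} then satisfies Assumption \ref{asA} with $2Tc_a/c_b$ no larger than the right side of (\ref{threshold}).
\end{corollary}

\begin{remark}
Thus no stability criterion for this class can improve on that of \cite{MM07}, applied with the best $V$, by more than a factor $O((L/\lambda)^{5/2})$ in the worst case. For the system in Theorem \ref{th1}(b), Lemma \ref{mm} also shows that every $V$ satisfying $A_1$--$A_4$ has $2Tc_a/c_b$ at least as large as the left side of (\ref{threshold}), however $\alpha_1$ and $\alpha_2$ are chosen.
\end{remark}

\begin{remark}
The logarithm in (\ref{lower}) is a nonlinear effect. Suppose that $f$ is linear in $x$ and $\nu\equiv\lambda$. Freezing the parameter at the final time, as in the classical method \cite{BVGN,V83}, shows that $u(t)=e^{\lambda(t-t_0)}|x(t)|$ satisfies
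\[
u(t)\le Ku(t_0)+\frac{KM}\alpha\int_{t_0}^t(t-s)u(s)\,ds .
\]
Comparison with a hyperbolic cosine gives $\Lambda(\alpha)\le-\lambda+\sqrt{KM/\alpha}$. So $\alpha>KM/\lambda^2$ suffices for linear systems, whatever the value of $L$.
\end{remark}

\begin{remark}
In the system of part (b), each frozen trajectory is trapped in a half-space, where it can gain a factor $K$ only once. Slow rotation lets a trajectory leak through the wall after it has come within an angle of order $1/N$. It needs a time of about $(\ln N)/L$ to approach the wall and the same time to leave it. It therefore gains a factor $K$ about every $2(\ln N)/L$ units of time. Similar logarithmic passage times govern front speeds in cellular flows \cite{XY13}, and exponential sensitivity of a phase equation is familiar from canards on the torus \cite{GI01}.
\end{remark}

\section{Proof of Theorem \ref{th1} and Corollary \ref{cor}}\label{mainp}

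In this section, $C$ and $c$ denote positive constants that depend only on $K$. The value of $C$ may change from line to line.

\subsection{A two-sided Lyapunov function}

Let Assumption \ref{asB} hold. By $B_2$, frozen solutions exist for all real times. Fix $H\ge1$ and put $h=H/L$. Write $\langle\cdot\rangle$ for the mean over $s\in[-h,h]$, and set $\|y\|^2=\langle|y|^2\rangle$. Define $V(0,t,\tau)=0$ and, for $x\ne0$,
\begin{equation}\label{Vdef}
V(x,t,\tau):=\exp\Big\langle\ln\Big(|y|^2+\frac{\|y\|^2}H\Big)\Big\rangle,
\qquad y(s):=e^{\nu(\tau)s}\phi_\tau(t+s;t,x).
\end{equation}
Centering the window at $t$ halves the exponent in Gronwall's inequality. The geometric mean makes the overshoot enter through $\ln K$, and the term $\|y\|^2/H$ controls the derivative of the logarithm.

\begin{lemma}\label{conv}
The function (\ref{Vdef}) is $C^1$ and satisfies $A_1$--$A_4$ with $\alpha_1(s)=e^{-2H}s^2$, $\alpha_2(s)=2e^{2H}s^2$, and
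\[
q=2\nu-\frac{L\ln K}H-\frac{LK^2}{2H^2},\qquad
c_a=\frac{9M}L\sqrt H\,e^H,\qquad
\frac{c_b}T=2\lambda-\frac{L\ln K}H-\frac{LK^2}{2H^2},
\]
where $c_b$ may have either sign.
\end{lemma}

\begin{proof}
Since $|g|\le L|x|$, we have $|y'|\le L|y|$. Hence $e^{-H}|x|\le|y(s)|\le e^H|x|$ on $[-h,h]$, which gives $A_1$.

Let $\xi$ be a nonzero solution of (\ref{frozen}), and set
\[
u(t)=e^{2\nu(\tau)t}|\xi(t)|^2,\qquad U(t)=\frac1{2h}\int_{t-h}^{t+h}u(s)\,ds,\qquad u_\pm=u(t\pm h).
\]
Then
\[
\ln V(\xi(t),t,\tau)=-2\nu t+\frac1{2h}\int_{t-h}^{t+h}\ln\big(u(s)+U(t)/H\big)\,ds .
\]
The time derivative of this expression is
\[
-2\nu+\frac1{2h}\ln\frac{u_++U/H}{u_-+U/H}
+\frac1{2hH}\cdot\frac1{2h}\int_{t-h}^{t+h}\frac{u_+-u_-}{u(s)+U/H}\,ds .
\]
By $B_1$, we have $u_+\le K^2u(s)$ for every $s\le t+h$. The second term is therefore at most $(\ln K)/h$, and the third is at most $K^2/(2hH)$. This proves $A_2$, and $A_4$ follows from $B_4$.

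The flow is $C^1$ in all of its arguments, so $V$ is $C^1$ where $x\neq0$. Let $\partial$ denote differentiation in $t$, in $\tau$, or in a component of $x$. Using $|y|^2+\|y\|^2/H\ge2|y|\,\|y\|/\sqrt H$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{dV}
|\partial\ln V|\le\Big\langle\frac{2|y||\partial y|+2\|y\|\|\partial y\|/H}{|y|^2+\|y\|^2/H}\Big\rangle
\le(\sqrt H+2)\frac{\|\partial y\|}{\|y\|}\le3\sqrt H\,\frac{\|\partial y\|}{\|y\|}.
\end{equation}
Jensen's inequality gives $V\le2\|y\|^2$. Hence $\partial V\to0$ as $x\to0$, locally uniformly in $(t,\tau)$. Together with $A_1$, this shows that $V$ is $C^1$ everywhere.

Finally, $\partial_\tau y=\nu'(\tau)sy+w$, where $w(s)=e^{\nu(\tau)s}\partial_\tau\phi_\tau(t+s;t,x)$. The variational equation and $B_2$--$B_3$ give $w(0)=0$ and $|w'|\le L|w|+2M|y|$. Therefore
\[
|w(\pm s)|\le2M\int_0^se^{L(s-r)}|y(\pm r)|\,dr,\qquad0\le s\le h .
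\]
Young's convolution inequality on each half of $[-h,h]$ yields $\|w\|\le(2M/L)e^H\|y\|$. Since $|\nu's|\le MH/L$, we obtain $\|\partial_\tau y\|\le(3M/L)e^H\|y\|$. Now (\ref{dV}) gives $A_3$.
\end{proof}

To prove part (a), let $C_1=(K^2+18)/(2\ln K)$. For $H>C_1$ we have
\begin{equation}\label{elem}
\frac{\ln K}{2H}+\frac{K^2}{4H^2}+\frac9{2H^2}
=\frac{\ln K}{2H}\Big(1+\frac{C_1}H\Big)<\frac{\ln K}{2(H-C_1)} .
\end{equation}
Choose $H=\ln N-\frac52\ln\ln N$. If $N$ is large enough in terms of $K$, then $H>C_1>1$ and $H^{5/2}e^H\le N$, so $c_a/(2\alpha)\le9L/(2H^2)$. By (\ref{rate}), Lemma \ref{conv} and (\ref{elem}),
\[
\Lambda(\alpha)\le-\lambda+\frac{L\ln K}{2(H-C_1)},
\]
which is (\ref{upper}).

\subsection{Construction of the extremal system}

Off the $x_3$-axis of $\R^3$, we use the orthogonal coordinates $(\psi,z,r)$, where $\psi$ is the longitude, $z=x_3/\sqrt{x_1^2+x_2^2}$ is the tangent of the latitude, and $r=|x|$. Fix a smooth function $\sigma:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$. Put
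\[
\Gamma(\psi)=2\kappa\int_0^\psi\sin^2s\,ds,\qquad\text{so that}\quad
0\le\Gamma'\le2\kappa,\quad\Gamma(\psi+\pi)=\Gamma(\psi)+\ln K .
\]
Let $G_0$ be the vector field given by
\begin{equation}\label{G0}
\Big(\dot\psi,\ \dot z,\ \frac{\dot r}r\Big)
=\sigma(z)\big(1-\sigma(r)\big)\Big(z\sin\psi,\ \frac{1-z^2}2\cos\psi,\ \Gamma'(\psi)\,z\sin\psi\Big).
\end{equation}
It vanishes near the $x_3$-axis, so it extends smoothly to $\R^3$. It is homogeneous of degree one for $r\ge3$, so $|D^2G_0(x)|\le C/|x|$.

We now slow this field down until its Lipschitz constant is $1$, without changing its linearization at the saddles. Let $\Sigma$ consist of the four points of the unit sphere where $\sin\psi=0$ and $z=\pm1$. Their mutual spherical distances are at least $\pi/2$. On the rays through $\Sigma$, the field $G_0$ vanishes, and its Jacobian in our coordinates is $\pm(1-\sigma(r))\,{\rm diag}(1,-1,0)$. The coordinates are orthogonal, so $|DG_0|\le1$ on these rays.

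Let $\delta(x)$ be the spherical distance from $x/|x|$ to $\Sigma$. Integration along arcs of great circles gives $|DG_0|\le1+C\delta$ and $|G_0|\le(1+C\delta)\delta|x|$. Set
\[
d(x)=\int_0^{\delta(x)}\sigma(6s)\,ds .
\]
Then $d=\delta$ where $\delta\le1/3$, and $d$ is constant where $\delta\ge1/2$. Thus $d$ is smooth off the four closed rays, with $d\le1/2$, $|\nabla d|\le1/|x|$ and $\delta\le d+Cd^2$. Hence there is $C_0=C_0(K)>0$ such that
\begin{equation}\label{G0est}
|DG_0|\le1+C_0d,\qquad|G_0|\le(1+C_0d)\,d\,|x| .
\end{equation}
Define
\[
G:=\chi G_0,\qquad\chi:=\frac1{1+2C_0\sqrt d}.
\]

\begin{lemma}\label{lip}
The field $G$ is $C^1$ on $\R^3$, and $|DG|\le1$.
\end{lemma}

\begin{proof}
Put $v=2C_0\sqrt d$, so that $C_0d\le v/2$. Off the four rays, $d\,|x|\,|\nabla\chi|\le v/(2(1+v)^2)$. By (\ref{G0est}),
\[
|DG|\le\Big(1+\frac v2\Big)\Big(\frac1{1+v}+\frac v{2(1+v)^2}\Big)
=\frac{1+2v+\frac34v^2}{(1+v)^2}\le1 .
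\]
The field $G$ vanishes near the origin. Near the rays, $G-G_0=O(d^{3/2}|x|)$ and $DG-DG_0=O(\sqrt d)$, so $G$ is $C^1$ there too.
\end{proof}

The system in part (b) is
\begin{equation}\label{ext}
f(x,\tau):=-\lambda x+Le^{-\mu\tau J}G(e^{\mu\tau J}x),\qquad\mu:=\frac M{2L}.
\end{equation}
Lemma \ref{lip} gives $|g_x|\le L$ and $|g_\tau|\le2L\mu|x|=M|x|$, so $B_2$--$B_4$ hold with $\nu\equiv\lambda$. The frozen systems are rotations of one another, so it suffices to check $B_1$ for $\tau=0$. On the $x_3$-axis, $\dot x=-\lambda x$. Elsewhere, (\ref{G0}) shows that $\ln r+\lambda t-\Gamma(\psi)$ is constant along solutions and that $\psi$ stays in an interval of length $\pi$. This proves $B_1$.

\subsection{Growth under slow variation}

Let $x$ solve (\ref{stv}) with the choice (\ref{ext}). In the time $s=Lt$, the vector $y=e^{\mu tJ/\alpha}x$ satisfies
\[
y'=-\frac\lambda Ly+G(y)+\eps Jy,\qquad\eps:=\frac1{2N}.
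\]
While $r\ge3$ and $|z|\le1$, the coordinates of $y$ therefore obey
\begin{equation}\label{sphere}
\psi'=\chi z\sin\psi+\eps,\qquad z'=\chi\,\frac{1-z^2}2\cos\psi,
\end{equation}
\begin{equation}\label{radial}
(\ln r)'=-\frac\lambda L+\Gamma'(\psi)(\psi'-\eps).
\end{equation}
Since $\chi$ depends only on $(\psi,z)$, the equations (\ref{sphere}) form a closed $C^1$ system, and the strip $|z|<1$ is invariant.

\begin{lemma}\label{period}
Let $0<\eps\le1$. There is a positive $s_*\le\ln(1/\eps)+C$ such that the solution of (\ref{sphere}) starting at $(0,0)$ satisfies $\psi(2ks_*)=k\pi$ for all integers $k\ge0$.
\end{lemma}

\begin{proof}
As long as $\psi\le\pi/2$, we have $\psi'\ge\eps$, and $z\in[0,1)$ is nondecreasing. Let $s_*$ be the time at which $\psi$ reaches $\pi/2$.

The function $\chi$ is invariant under $\psi\mapsto\pi-\psi$. Hence $(\pi-\psi(2s_*-s),\,z(2s_*-s))$ also solves (\ref{sphere}). It agrees with $(\psi,z)$ at $s_*$, so $(\psi,z)(2s_*)=(\pi,0)$. The system is also invariant under $(\psi,z)\mapsto(\psi+\pi,-z)$, which gives $\psi(2ks_*)=k\pi$.

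To bound $s_*$, introduce the time $u$ with $du=\chi\,ds$ and $u=0$ at $s=0$. Then
\[
\frac{d\psi}{du}=z\sin\psi+\frac\eps\chi,\qquad\frac{dz}{du}=\frac{1-z^2}2\cos\psi,
\qquad\eps\le\frac\eps\chi\le C .
\]
Let $u_1$ be the time at which $\psi$ reaches $\pi/3$. Since $d\psi/du\le C$, we have $u_1\ge c$. On $[0,u_1]$ we have $dz/du\ge(1-z)/4$, so $1-z\le e^{-u/4}$. Lemma \ref{phase} now gives
\[
m(c)\ge\frac{c\eps}2,\qquad1\ge m(u_1)\ge m(u)\,e^{u_1-u-4}\quad(0\le u\le u_1).
\]
Taking $u=c$ shows that $u_1\le\ln(1/\eps)+C$. Moreover, on $[0,u_1]$,
\[
d\le\psi+(1-z)\le2m+(1-z)\le2e^{4+u-u_1}+e^{-u/4}.
\]
Thus $\int_0^{u_1}\sqrt d\,du\le C$, and $\psi$ reaches $\pi/3$ when
\[
s=\int_0^{u_1}\big(1+2C_0\sqrt d\,\big)\,du\le\ln(1/\eps)+C .
\]
From then until $s_*$, we have $z\ge1-e^{-c/4}$, so $\psi'\ge1/C$. The remaining time is therefore at most $C$.
\end{proof}

Start $y$ at $\psi=z=0$. Then $\psi(s)\ge k\pi$ for $s\ge2ks_*$, so $\Gamma(\psi(s))\ge(s/(2s_*)-1)\ln K$. As long as $r\ge3$, equation (\ref{radial}) gives
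\begin{equation}\label{grow}
r(s)\ge K^{-1}e^{\gamma s}r(0),\qquad\gamma:=\frac{\ln K}{2s_*}-2\kappa\eps-\frac\lambda L .
\end{equation}
If $r(0)$ is large enough, then (\ref{grow}) keeps $r>3$ on any prescribed bounded time interval. If $\gamma>0$ and $r(0)>3K$, it does so for all time. Hence $\Lambda(\alpha)\ge L\gamma$, and there is an unbounded solution when $\gamma>0$. By Lemma \ref{period},
\[
L\gamma\ge-\lambda+L\ln K\Big(\frac1{2\ln N+C}-\frac1{\pi N}\Big)
\ge-\lambda+\frac{L\ln K}{2\ln N+C+1}
\]
when $N$ is large enough in terms of $K$. This proves part (b). Enlarging $C$ and then $N_0$ gives constants that serve for both parts.

\begin{remark}
The field (\ref{ext}) can be made $C^\infty$ at an arbitrarily small cost in the leading constant. For $0<\eta\le1/2$, replace $d$ by $\tilde d=(d^2+\eta^4)^{1/2}$ in the definition of $\chi$. The bound $|DG|\le1$ is proved as before, since $d\le\tilde d\le1$ and $|\nabla\tilde d|\le1/|x|$. Since $\tilde d^{1/2}\le d^{1/2}+\eta$, Lemma \ref{period} holds with $s_*\le(1+2C_0\eta)\ln(1/\eps)+C$. Thus (\ref{lower}) holds with $2(1+2C_0\eta)\ln N$ in place of $2\ln N$.
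\end{remark}

\subsection{The threshold}

By Theorem \ref{th1}(b), the system (\ref{stv}) with the choice (\ref{ext}) is not UGAS when
\[
N_0\le N<e^{-C/2}K^{L/(2\lambda)} .
\]
This range is nonempty for large $L/\lambda$, which gives the lower bound in (\ref{threshold}).

For the other assertions, apply Lemma \ref{conv} with $H=C_1+L\ln K/(2\lambda)$. The right side of (\ref{elem}) then equals $\lambda/L$, so $c_b/T>9L/H^2>0$. Therefore
\[
\frac{2Tc_a}{c_b}\le\frac{2M}{L^2}H^{5/2}e^H\le C\Big(\frac L\lambda\Big)^{5/2}\frac M{L^2}K^{L/(2\lambda)}
\]
when $L/\lambda\ge1$. Corollary \ref{cor} now follows from Lemma \ref{mm}.

\section{More General Families of Dynamics}\label{poly}

Polynomial systems of degree two or more violate $B_2$. For them, a standard comparison argument gives a region of attraction that grows with $\alpha$, but only logarithmically.

\begin{proposition}\label{basin}
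Let $B_1$ hold with $\nu\equiv\lambda>0$. Suppose that $|f_x|\le D(1+|x|^j)$ and $|f_\tau|\le D(1+|x|^j)|x|$ for some $D,j>0$. Then there is $c>0$ such that, for all large $\alpha$, every solution of (\ref{stv}) with $|x(t_0)|\le c(\ln\alpha)^{1/j}$ tends to zero exponentially.
\end{proposition}

\begin{proof}
Put $h=\ln(4K)/\lambda$, and define $c$ by $Dh(2Kc)^j=1/2$. Set $R=c(\ln\alpha)^{1/j}$ and $L_R=D(1+(2KR)^j)$. Let $|x(t_0)|\le R$, and let $\xi(t)=\phi_{t_0/\alpha}(t;t_0,x(t_0))$. While $t\le t_0+h$ and $|x|\le2KR$, we have
\[
|\dot x-\dot\xi|\le L_R|x-\xi|+L_RKh|x(t_0)|/\alpha .
\]
Gronwall's inequality gives
\[
|x-\xi|\le Khe^{L_Rh}\alpha^{-1}|x(t_0)|=Khe^{Dh}\alpha^{-1/2}|x(t_0)|,
\]
which is at most $|x(t_0)|/4$ for large $\alpha$. Hence $|x|\le(K+\frac14)|x(t_0)|$ on all of $[t_0,t_0+h]$, and $|x(t_0+h)|\le|x(t_0)|/2$. Now iterate.
\end{proof}

\section{Examples}\label{ex}

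We give two systems that are polynomial in the state. Their frozen dynamics are uniformly globally exponentially stable, with overshoot as close to $1$ as we wish. They show that the radius in Proposition \ref{basin} has the right order for $j=1$ and for $j=2$.

\subsection{Instability for all $\alpha\ge1$: a planar quadratic example}

Fix $K>1$, put $\omega=1+2/\kappa$, and let
\begin{equation}\label{quad}
f(x,t,\tau)=-x+\sin(\omega t)\,(x_1\sin\tau+x_2\cos\tau)\,(\kappa x+Jx),\qquad x\in\R^2 .
\end{equation}
Setting $\tau=0$ and deleting the factor $\sin(\omega t)$ gives the field of \cite[Theorem 1]{ZZG26}. The exponential estimate in part (a) below is proved as it is there.

\begin{theorem}\label{th2}
The following hold for (\ref{quad}).
\begin{itemize}
\item[(a)] The frozen dynamics satisfy $B_1$ with $\nu\equiv1$. They admit a smooth $V$ such that $K^{-2}|x|^2\le V\le K^2|x|^2$, conditions $A_2$ and $A_4$ hold with $q\equiv1$, and $A_3$ holds on each ball $|x|\le R$ with a constant depending on $R$.
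\item[(b)] For every $\alpha\ge1$, the system (\ref{stv}) is forward complete, and every solution with $|x(0)|\ge2\omega K^3\ln(2\omega\alpha)$ satisfies
\[
|x(t)|\ge K^{-3}e^t|x(0)|\qquad\text{for all }t\ge0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tau$ move at a constant speed $\eps\ge0$. Write $x=r(\cos\theta,\sin\theta)$ and $\psi=\theta+\tau$. Then
\begin{equation}\label{polar}
\dot\psi=r\sin(\omega t)\sin\psi+\eps,\qquad\frac{\dot r}r=-1+\kappa(\dot\psi-\eps).
\end{equation}

(a) When $\eps=0$, the angle $\psi$ stays in an interval of length $\pi$. Hence
\[
K^{-1}|x|\le e^{s-t}|\phi_\tau(s;t,x)|\le K|x| .
\]
Take $h=K^2$ and $V=h^{-1}\int_0^he^{2s}|\phi_\tau(t+s;t,x)|^2\,ds$. This function is smooth and has the stated bounds. Along a frozen solution $\xi$, with $u(t)=e^{2t}|\xi(t)|^2$, it equals $e^{-2t}h^{-1}\int_t^{t+h}u$. Since $u(t+h)\le K^2u(s)$ for $s\le t+h$,
\[
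\dot V\le-2V+e^{-2t}u(t+h)/h\le-2V+K^2V/h=-V .
\]
For $|x|\le R$ and $0\le s\le h$, the variational equation and Gronwall's inequality give $|\partial_\tau\phi_\tau(t+s;t,x)|\le C_R|x|$, uniformly in $t$ and $\tau$. This yields $A_3$ on the ball.

(b) Let $\eps=1/\alpha\le1$ and $t_k=k\pi/\omega$. During $[t_k,t_{k+1}]$ we have $\dot\psi\le\eps$ whenever $(-1)^k\sin\psi\le0$. Since $\eps\pi/\omega<\pi$, the angle cannot traverse a whole interval of this kind, so it increases by at most $3\pi$. By (\ref{polar}), $r$ is bounded on bounded time intervals. This gives forward completeness.

Choose $\psi(0)\in[0,2\pi)$. We show by induction that $\psi(t_k)\ge k\pi$. If this holds for some $k$, then $\psi(t)\ge k\pi\ge\omega t-\pi$ on $[t_k,t_{k+1}]$. On that interval, (\ref{polar}) gives
\begin{equation}\label{rlow}
r(t)\ge r(0)\exp\big(-t+\kappa(\omega t-3\pi-\eps t)\big)\ge K^{-3}e^tr(0).
\end{equation}
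Suppose that $\psi(t_{k+1})<(k+1)\pi$. Then Lemma \ref{phase} applies to $\psi-k\pi$ on $[t_k,t_{k+1}]$, with $a=r|\sin\omega t|$. Let $t<t'$ be the points that trisect this interval. Each third is longer than $1/\omega$, so $m(t)>\eps/(2\omega)$ and $m(t')<2\omega/\eps$. Also $\int_t^{t'}|\sin\omega s|\,ds=1/\omega$. Hence
\[
\frac{r(0)}{\omega K^3}\le\int_t^{t'}a\le\ln\frac{m(t')}{m(t)}<2\ln(2\omega\alpha),
\]
contrary to the assumption on $|x(0)|$. This completes the induction, so (\ref{rlow}) holds for all $t\ge0$.
\end{proof}

The system (\ref{quad}) thus meets every hypothesis of the main theorem of \cite{MM07}, except that $A_3$ holds only on bounded sets, and it is not UGAS for any $\alpha\ge1$. By Proposition \ref{basin}, its region of attraction at time $0$ lies between two balls whose radii both have order $\ln\alpha$ as $\alpha\to\infty$.

\subsection{Finite escape for all $\alpha>0$: a cubic example}

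One more state variable removes the dependence on the fast time and strengthens the instability. Fix $K>1$, let $e_3=(0,0,1)$, and set
\begin{equation}\label{cubic}
F(x)=-x+x_2x_3(\kappa x+Jx)+x_1e_3,\qquad f(x,\tau)=e^{-\tau J}F(e^{\tau J}x),\qquad x\in\R^3 .
\end{equation}

\begin{theorem}\label{th3}
The following hold for (\ref{cubic}).
\begin{itemize}
\item[(a)] The frozen dynamics satisfy $B_1$ with $\nu\equiv1/2$.
\item[(b)] If $p$ is a real $C^1$ function with $\dot p(t_0)>0$, then $\dot x=f(x,p(t))$ has a solution that starts at time $t_0$ and escapes to infinity in finite time.
\item[(c)] If $p(t)=t/\alpha$ with $\alpha\ge2$, there is such a solution with $|x(t_0)|=C\sqrt{\ln\alpha}$, where $C$ depends only on $K$.
\end{itemize}
\end{theorem}

The $x_3$-axis is invariant, and $\dot x=-x$ there. Off the axis, write $e^{p(t)J}x=\rho(\cos\psi,\sin\psi,z)$. Then $\dot x=f(x,p(t))$ becomes
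\begin{equation}\label{cyl}
\dot\psi=\rho^2z\sin\psi+\dot p,\qquad\dot z=\cos\psi,\qquad\frac{\dot\rho}\rho=-1+\kappa(\dot\psi-\dot p).
\end{equation}
We first follow a solution through one half-turn. The radius grows on the way, so the attraction to $\psi=\pi$ outweighs the repulsion from $\psi=0$.

\begin{lemma}\label{turn}
There is $\ell_0=\ell_0(K)\ge1$ with the following property. Let $R,\eps>0$ be such that $\ell:=\ln(R/\eps)$ satisfies
\begin{equation}\label{large}
\ell\ge\ell_0,\qquad R\ge\ell_0\sqrt\ell .
\end{equation}
Put $S=16K\sqrt\ell$, and suppose that $\eps\le\dot p\le2\eps$ on $[0,S/R]$. If $\rho(0)=R$, $\psi(0)=0$ and $-4K\sqrt\ell/R\le z(0)\le0$, then $\psi$ reaches $\pi$ by the time $S/R$. When it does,
\[
\sqrt K\,R\le\rho\le KR,\qquad0\le z\le4\sqrt\ell/R .
\]
\end{lemma}

\begin{proof}
We take $\ell_0$ as large as the estimates below require. With $s=Rt$, $\zeta=Rz$ and $w=\rho^2/R^2$, the equations (\ref{cyl}) read
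\[
\psi'=w\zeta\sin\psi+b,\qquad\zeta'=\cos\psi,\qquad
w=\exp\Big(2\kappa\psi-\frac{2s}R-2\kappa\int_0^sb\Big),
\]
where $e^{-\ell}\le b\le2e^{-\ell}$. The solution exists, with $\psi\ge0$, as long as $s\le S$ and $\psi\le\pi$. By (\ref{large}), both $S/R$ and $Se^{-\ell}$ are small, so
\begin{equation}\label{w}
\max\{1/2,K^{-1/8}\}\,e^{2\kappa\psi}\le w\le e^{2\kappa\psi}.
\end{equation}

{\em From $0$ to $\pi/4$.} In this range $1/2\le\zeta'\le1$. While $\zeta\le0$, we have $\psi\le2se^{-\ell}<\pi/4$. Hence $\zeta$ vanishes at a time $s_0\le8K\sqrt\ell$, and $\psi(s_0)\le2s_0e^{-\ell}$. Afterwards $w\zeta\ge(s-s_0)/4$. If $\psi$ stayed below $\pi/4$ on $[s_0,s_0+3\sqrt\ell]$, then Lemma \ref{phase} would give
\[
m(s_0+3\sqrt\ell)\ge m(s_0+1)\,e^{(9\ell-1)/8}\ge\tfrac12e^{(\ell-1)/8}>1,
\]
a contradiction. So $\psi$ first reaches $\pi/4$ at a time $s_1\le s_0+3\sqrt\ell$, and $\zeta(s_1)\le3\sqrt\ell$.

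We also need a lower bound on $\zeta(s_1)$. On $[s_0,s_1]$ we have $\zeta\ge0$ and $w\le\sqrt K$. Thus $E=e^{-\sqrt K\zeta^2/2}\sin\psi$ satisfies
\[
E'=e^{-\sqrt K\zeta^2/2}\big[(w-\sqrt K)\zeta\sin\psi+b\big]\cos\psi\le2e^{-\ell}.
\]
It follows that $E(s_1)\le2Se^{-\ell}$, and so
\[
\sqrt K\,\zeta(s_1)^2/2\ge\ell-\ln(2\sqrt2\,S)\ge K^{-1/8}\ell .
\]

{\em From $\pi/4$ to $\pi/2$.} Here $\zeta$ is nondecreasing, and $\psi'\ge\zeta(s_1)/4\ge1$. So $\psi$ reaches $\pi/2$ at a time $s_2\le s_1+1$, and $Z:=\zeta(s_2)$ satisfies
\[
Z^2/2\ge K^{-5/8}\ell,\qquad1\le Z\le4\sqrt\ell,\qquad s_2+Z\le S .
\]

{\em From $\pi/2$ to $\pi$.} Suppose that $\psi<\pi$ throughout $[s_2,s_2+Z]$. There $\zeta\ge Z-(s-s_2)\ge0$, so $\psi$ increases, and $w\ge K^{7/8}$ by (\ref{w}). Since $m(s_2)=1$, Lemma \ref{phase} gives
\[
2e^\ell\ge m(s_2+Z-1)\ge\exp\big(K^{7/8}(Z^2-1)/2\big)\ge\exp\big(K^{1/4}\ell-K\big).
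\]
This is false for large $\ell$. Hence $\psi$ reaches $\pi$ during $[s_2,s_2+Z]$. At that moment $0\le\zeta\le Z$, and $K\le w\le K^2$ by (\ref{w}).
\end{proof}

\noindent{\em Proof of Theorem \ref{th3}:}\ \
If $p$ is constant, then $\psi$ stays in an interval of length $\pi$, so $\rho(t)\le Ke^{-t}\rho(0)$. Moreover $|x|=\rho\sqrt{1+z^2}$, and the derivative of $\ln\sqrt{1+z^2}$ is $z\cos\psi/(1+z^2)\le1/2$. This proves (a).

For (b) and (c), start at time $t_0$ from $\rho=R$ and $\psi=z=0$, where $R$ and $\eps$ satisfy (\ref{large}). The equations (\ref{cyl}) are invariant under $(\psi,z)\mapsto(\psi-\pi,-z)$. After one half-turn and this substitution, Lemma \ref{turn} leaves us at a radius $R'\in[\sqrt KR,KR]$. With $\ell'=\ln(R'/\eps)\ge\ell$, we then have
\[
\psi=0,\qquad-4K\sqrt{\ell'}/R'\le-4\sqrt\ell/R\le z\le0 .
\]
The function $R\mapsto\ln(R/\eps)/R$ decreases where $\ell\ge1$, so $\sqrt{\ell'}/R'\le K^{-1/4}\sqrt\ell/R$. In particular, (\ref{large}) persists. The lemma can therefore be applied indefinitely, provided that $\eps\le\dot p\le2\eps$ on $[t_0,t_0+\Delta]$, where
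\[
\Delta=\frac{16K}{1-K^{-1/4}}\,\frac{\sqrt\ell}R .
\]
All of the half-turns together take a time of at most $\Delta$, and each multiplies $\rho$ by at least $\sqrt K$. So the solution escapes by the time $t_0+\Delta$.

For (b), take $\eps=2\dot p(t_0)/3$. As $R\to\infty$, condition (\ref{large}) holds and $\Delta\to0$, so the bounds on $\dot p$ follow from its continuity. For (c), take $\eps=1/\alpha$ and $R=C\sqrt{\ln\alpha}$ with $C\ge1$. Then $\ln C\le\ell\le(2+2\ln C)\ln\alpha$, so (\ref{large}) holds for all $\alpha\ge2$ once $C$ is large.
\hfill$\blacksquare$

\begin{remark}
Consider the cubic system $\dot x=f(x,p(t))$, $\dot y=f(y,-p(t))$ on $\R^6$, with $f$ as in (\ref{cubic}). By Theorem \ref{th3}, a $C^1$ signal $p$ makes it forward complete from all initial times if and only if $p$ is constant. Yet part (a) shows that it is globally exponentially stable for every piecewise constant $p$ whose minimum dwell time exceeds $2\ln K$, however large the jumps are. Sampling and holding the parameter therefore turns finite escape into exponential stability.
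\end{remark}

\section{Conclusion}\label{concl}

Under Assumption \ref{asB}, slow variation costs $(1+o(1))L\ln K/(2\ln\alpha)$ of the decay rate in the worst case. For fixed $K$, the normalized separation of time scales must therefore grow like $K^{L/(2\lambda)}$, and the criterion of \cite{MM07} attains this growth up to a polynomial factor. For quadratic and cubic systems, no separation guarantees global stability, and the guaranteed radius of attraction has order $\ln\alpha$ and $\sqrt{\ln\alpha}$, respectively.

We have not determined the correct power of $L/\lambda$ in (\ref{threshold}), which lies between $0$ and $5/2$. We also leave open whether (\ref{lower}) can be attained in the plane by frozen dynamics that do not depend on $t$.

\end{document}
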